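# Bounding the Observer's Confidence in Refinement-Based Modeling

Claude

*Autonomous unpublished manuscript*

**Abstract.** The *confidence* of an observer in a secret is the largest posterior probability that an observation can give to that secret. It is known that no algorithm approximates this value, even for finite Markov chains. We show that an arbitrarily small tolerance on the model makes the problem decidable. Let $\mathcal S$ be an Interval-valued Discrete Time Markov Chain, and let $\mathcal S^\varepsilon$ be obtained by relaxing each interval bound by a relative amount $\varepsilon$. The secret is given by a deterministic parity automaton and the observation is a projection. We compute, in polynomial space, a number between the worst-case confidence of $\mathcal S$, minus $\eta$, and the worst-case confidence of $\mathcal S^\varepsilon$. Worst cases range over all implementations, modal edges and unobservable cycles are allowed, and $\varepsilon,\eta>0$ are given in binary. The associated gap problem is PSPACE-complete, although neither of the two confidences can itself be approximated in general.

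## 1 Introduction

**Context and motivation.** A secret is opaque if a partial observer of the system cannot tell that it holds. Bérard, Kouchnarenko, Mullins and Sassolas [4] asked what can be guaranteed about opacity at design time. At that stage the system is an Interval-valued Discrete Time Markov Chain (IDTMC) [11], with intervals in place of transition probabilities. Their measure, the *disclosure*, is the probability that the observer becomes certain of the secret. They compute its worst case when no edge is *modal*, that is, when no edge can be switched off, and they prove it monotonic under simulation. They also note that zero disclosure says nothing about how well the secret is hidden, and that finer measures resist optimization because they are not linear.

As an example, let a hidden fair coin decide whether the secret holds. The system then emits some letters $a$, followed by $d^\omega$. The probability of emitting one more $a$ is constrained as follows.

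| | secret holds | secret fails | disclosure | supremum of the posterior |
|---|---|---|---|---|
| $\mathcal S_1$ | $[1/4,\ 1/3]$ | $[1/2,\ 2/3]$ | $0$ | $9/13$ |
| $\mathcal S_2$ | $[1/4,\ 0.51]$ | $[1/2,\ 2/3]$ | $0$ | $1$ |

Disclosure does not separate these specifications. Yet in $\mathcal S_1$ the odds of the secret never exceed $9/4$, while in $\mathcal S_2$ the observation $a^kd^\omega$ can raise them to $\frac94(1.02)^k$.

We call the value in the last column the *confidence*. Quantitative anonymity [9] and pure differential privacy are bounds of this kind. The known general results about such bounds are negative, already without intervals. Saboori and Hadjicostis [15] proved a posterior threshold version of current-state opacity undecidable; see also [3] for related undecidability results on disclosure. Chistikov, Kiefer, Murawski and Purser [5] showed that the largest likelihood ratio between two Markov chains cannot even be approximated. Their positive results restrict the ambiguity of the chains or the shape of their languages.

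**Contribution.** We place no restriction on the structure of the specification, and allow instead a relative tolerance $\varepsilon>0$ on its interval bounds. For parity secrets and projections, we compute in polynomial space a number $v$ with
$$\mathrm{Conf}(\mathcal S)-\eta\ \le\ v\ \le\ \mathrm{Conf}(\mathcal S^\varepsilon).$$
So whenever a bound on confidence holds for a specification, it can be certified automatically, up to $\eta$, for every refinement that leaves some room at the interval bounds. We prove a matching PSPACE lower bound and show that the tolerance cannot be dropped. It also follows that $\mathrm{Conf}(\mathcal S^t)$ is computable from $t$ for all but countably many widths $t$.

Recovering decidability through a small perturbation is a known idea for hybrid systems and real arithmetic [1, 8]. Perturbations of Markov chains that add no edges have been studied for exact equivalence in [7].

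The closest technical work is that of Colcombet and Daviaud [6]. They approximate products of min-plus matrices with an error proportional to the length of the product. We prove a quantitative form of their idea, using Jecker's Ramsey theorem for monoids [10]. This alone does not determine a posterior, since two runs that separate shortly before the end of an observation must be compared almost exactly.

The main step is therefore to cut the observation into blocks whose lengths double as one moves away from its end. The error made in a block is absorbed by slightly biasing the later blocks, in the manner of Santha–Vazirani sources [14, 16]. All blocks can then be represented at one common scale, so the algorithm never has to write the observation down.

**Organization of the paper.** Section 2 presents the models. Section 3 defines confidence and states the results. Section 4 gives the algorithm and proves it correct. The appendices contain the proofs of the result on matrix products and of the lower bounds.

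## 2 Probabilistic models for refinement

### 2.1 Models

We use the models of [4]. Let $\Sigma$ be a finite alphabet and $\Sigma^\infty=\Sigma^*\cup\Sigma^\omega$.

**Definition 2.1 (PTS).** A *probabilistic transition system* $\mathcal A$ has a countable set $Q$ of states labeled in $\Sigma$, an initial state, and for each state $q$ a distribution $\Delta(q)$ on $Q$ with finite support. We write $\mathbf P_{\mathcal A}$ for the law of its trace in $\Sigma^\omega$.

**Definition 2.2 (IDTMC).** An IDTMC $\mathcal S$ has a finite set $S$ of states labeled in $\Sigma$, an initial state $s_{init}$, and an interval in $[0,1]$ for each pair of states. We write $T(s)$ for the set of distributions on $S$ that respect the intervals leaving $s$, and we assume it is not empty.

Intervals may be open or closed at either end. In algorithmic statements, endpoints are rational and written in binary. A *scheduler* maps each finite sequence of states ending in $s$ to an element of $T(s)$. Unfolding $\mathcal S$ under a scheduler produces a PTS.

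### 2.2 Satisfaction *vs* scheduling

**Definition 2.3 (Satisfaction [11]).** A PTS $\mathcal A$ *implements* $\mathcal S$ if some relation $\mathcal R\subseteq Q\times S$ contains the pair of initial states and has the following property. For each $(q,s)\in\mathcal R$, the labels of $q$ and $s$ agree, and some distribution on $\mathcal R$ has first marginal $\Delta(q)$ and second marginal in $T(s)$.

A specification *refines* another if all its implementations implement the other. Every scheduler produces an implementation, but not every implementation comes from a scheduler [4]. A standard averaging argument shows that traces do not see the difference.

**Proposition 2.4.** Every implementation of $\mathcal S$ has the same trace law as some scheduler of $\mathcal S$.

*Proof.* The distributions of Definition 2.3 define a Markov chain $(q_k,s_k)$ on $\mathcal R$. Its first component is $\mathcal A$, and both components have the same trace. Map $s_0\dots s_k$ to the conditional law of $s_{k+1}$ given $s_0\dots s_k$. This is an average of finitely many elements of the convex set $T(s_k)$. It therefore defines a scheduler, which generates the law of the second component. ∎

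### 2.3 Widening

**Definition 2.5 (Widening).** For $0\le\varepsilon\le\frac12$, the IDTMC $\mathcal S^\varepsilon$ is obtained by replacing each interval with endpoints $l\le u$ by
$$[(1-\varepsilon)l,\ \min(1,(1+\varepsilon)u)].$$

Absent edges remain absent, and positive lower bounds remain positive. Clearly $\mathcal S$ refines $\mathcal S^\varepsilon$.

## 3 Confidence

### 3.1 Confidence for probabilistic models

The secret is a set $\varphi\subseteq\Sigma^\omega$ given by a deterministic parity automaton. The observation function $\mathcal O:\Sigma^\omega\to\Sigma_{ob}^\infty$ erases the letters outside a subset $\Sigma_{ob}$.

**Definition 3.1 (Confidence).** For a PTS $\mathcal A$, let
$$\mathrm{Conf}(\mathcal A)=\sup_X\ \mathbf P_{\mathcal A}(\varphi\mid\mathcal O\in X),$$
where $X$ ranges over the Borel sets of observations of positive probability. For an IDTMC $\mathcal S$, let $\mathrm{Conf}(\mathcal S)$ be the supremum of $\mathrm{Conf}(\mathcal A)$ over its implementations.

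Confidence cannot increase under refinement. By Proposition 2.4, it suffices to take the supremum over schedulers. Positive disclosure implies confidence $1$, and the introductory example shows that the converse fails.

Differential privacy is a special case. Start a Markov chain with a hidden fair choice between states $s$ and $s'$, and let the secret be that $s$ was chosen. The confidence is then $r/(1+r)$, where $r$ is the supremum of the ratios between the probabilities of an observable event from $s$ and from $s'$.

### 3.2 Computing the confidence of a specification

**Theorem 3.2.** Given an IDTMC $\mathcal S$, a projection $\mathcal O$, a deterministic parity automaton for $\varphi$, and rationals $\varepsilon,\eta\in(0,\frac12]$ in binary, one can compute in polynomial space a rational $v$ such that
$$\mathrm{Conf}(\mathcal S)-\eta\le v\le\mathrm{Conf}(\mathcal S^\varepsilon).$$

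The proof occupies Section 4. The next result, proved in Appendix B, shows that the complexity is optimal and that the two specifications cannot be replaced by a single one. A finite Markov chain is viewed as an IDTMC with point intervals.

**Theorem 3.3.** For finite Markov chains $\mathcal C$, with the secret and projection as part of the input:

1. distinguishing $\mathrm{Conf}(\mathcal C)=1$ from $\mathrm{Conf}(\mathcal C^{1/2})\le\frac12$ is PSPACE-hard;
2. for each fixed rational $\varepsilon\in[0,\frac12]$, distinguishing $\mathrm{Conf}(\mathcal C^\varepsilon)=1$ from $\mathrm{Conf}(\mathcal C^\varepsilon)\le\frac12$ is undecidable.

**Corollary 3.4.** Given the input of Theorem 3.2 and a rational $\theta$, distinguishing $\mathrm{Conf}(\mathcal S^\varepsilon)\le\theta$ from $\mathrm{Conf}(\mathcal S)>\theta+\eta$ is PSPACE-complete.

In particular, if $\mathcal S_1^\varepsilon$ refines $\mathcal S_2$ and $\mathrm{Conf}(\mathcal S_2)\le\theta$, the algorithm certifies that $\mathrm{Conf}(\mathcal S_1)\le\theta+\eta$. Moreover, for each specification only exceptional widths cause difficulty.

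**Corollary 3.5.** Let $\chi(t)=\mathrm{Conf}(\mathcal S^t)$.

1. Given also integers $0\le i<K$ in binary, a polynomial-space algorithm returns a number that is within $\eta$ of $\chi(i/2K)$ for all but at most $1/\eta$ values of $i$.
2. An algorithm with access to rational approximations of $t\in(0,\frac12)$ computes $\chi(t)$ to any precision whenever $\chi$ is continuous at $t$. This excludes only countably many $t$.

*Proof.* For rationals $0\le t_1<t_2\le\frac12$, the intervals of $(\mathcal S^{t_1})^{(t_2-t_1)/2}$ lie in those of $\mathcal S^{t_2}$. Theorem 3.2 thus gives a number $v(t_1,t_2)\in[\chi(t_1)-\eta,\chi(t_2)]$.

The function $\chi$ is nondecreasing with values in $[0,1]$. So at most $1/\eta$ of its increments on a grid exceed $\eta$, which proves (1).

For (2), take $t_1<t_2<t<t_3<t_4$. Then $v(t_1,t_2)\le\chi(t)\le v(t_3,t_4)+\eta$. At a continuity point, both bounds converge to $\chi(t)$ as $t_4-t_1$ and $\eta$ tend to $0$. A monotone function has countably many discontinuities. ∎

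**Remarks on the tolerance.** An implementation of $\mathcal S^\varepsilon$ may use its freedom differently after each history, and the proof relies on this. The function $\chi$ can jump. In the introductory example it jumps at $0$ if the upper bound $1/3$ of $\mathcal S_1$ is replaced by $1/2$. In such a case the output may lie anywhere between the two confidences, but the smaller one is then a guarantee that arbitrarily small deviations destroy.

## 4 Deciding confidence under widening

This section proves the following statement, from which Theorem 3.2 follows.

**Theorem 4.1.** There is a nondeterministic polynomial-space procedure which, on the input of Theorem 3.2 and a rational $\theta\in[0,1]$,

1. has an accepting computation if $\mathrm{Conf}(\mathcal S)>\theta$;
2. has an accepting computation only if $\mathrm{Conf}(\mathcal S^\varepsilon)\ge\theta-4\eta$.

We first express confidence through products of matrices (Proposition 4.4). We then show that widening allows the weight of unwanted runs to be reduced exponentially (Proposition 4.5), and that products can be rescaled (Proposition 4.6). The procedure combines these facts.

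**Notations.** We replace $\mathcal S$ by its product with the parity automaton. This commutes with widening, and $\varphi$ now depends only on the set of states visited infinitely often. We also close all intervals, which cannot decrease $\mathrm{Conf}(\mathcal S)$ and does not change $\mathcal S^\varepsilon$.

Let $n$ be the number of states, $N=n^2$, and $D$ a common denominator of the endpoints. A state is *visible* if its label is in $\Sigma_{ob}$. We write $Y$ for the observation of a run without its first state, whose label carries no information.

### 4.1 From schedulers to matrix products

A memoryless scheduler is *simple* if all its probabilities are multiples of $1/(nD)$. We use the same term on a product of $\mathcal S$ with a deterministic automaton reading its states.

**Lemma 4.2.** On such a product, consider a real payoff that depends only on the set of states visited infinitely often. Some simple scheduler maximizes its expectation from every state.

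*Proof.* The vertices of the polytopes $T(s)$ have coordinates that are multiples of $1/D$. Taking them as actions gives a finite Markov decision process, whose strategies generate the same laws as schedulers. Almost surely, the states visited infinitely often form an end component [2, Ch. 10].

In each maximal end component, give every state a reward equal to the best payoff of an end component inside it. Give reward $0$ elsewhere. The payoff of a run is almost surely at most its mean reward. Some pure memoryless strategy $\sigma$ maximizes the expected mean reward from all states [13, Ch. 9].

The optimal value is constant on each maximal end component. It therefore equals the reward on those that contain a recurrent class of $\sigma$. In each of these, replace $\sigma$ by a memoryless strategy that stays inside, reaches the best end component, and then uses exactly its edges. Each state has at most $n$ successors, so an average of $n$ vertices suffices. The resulting scheduler is simple and attains the upper bound. ∎

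A scheduler has no influence on observations that are already determined, and we must set these apart. Fix any simple scheduler $\sigma_0$ of $\mathcal S$. A state $s$ is *locked* if, under $\sigma_0$ from $s$, the word $Y$ is almost surely equal to one infinite word. Let $Z$ be the set of these *locked words*. It has at most $n$ elements, and it is closed under deleting the first letter.

**Lemma 4.3.** Two locked words with the same first $N$ letters are equal. If $s$ is not locked, no word of length $N$ is almost surely a prefix of $Y$ under $\sigma_0$ from $s$.

*Proof.* Write $s\equiv_k t$ if some word of length $k$ is almost surely a prefix of $Y$ both from $s$ and from $t$. Then $s\equiv_{k+1}t$ holds exactly when both states almost surely lead to a visible state, and all possible first visible states have the same label and are pairwise $\equiv_k$-related.

These relations decrease, and each determines the next. They are therefore constant from $k=n^2$ on, which gives both claims. ∎

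The same computation gives, in polynomial time, an automaton with at most $n$ states for each locked word.

A *target* is a set $X$ that is either $\Sigma_{ob}^\infty$ or a singleton $\{z\}$, with $z$ locked or empty. For $x\in\Sigma_{ob}^*$, the pair $(x,X)$ is *reduced* if $|x|\le N$, or if $x'X\cap Z=\emptyset$ for the suffix $x'$ of $x$ of length $N+1$. In the second case the same holds for every longer suffix, by closure of $Z$.

An *ending* consists of a target $X$ and a simple scheduler on the product of $\mathcal S$ with an automaton that compares $Y$ with $z$. No automaton is needed when $X=\Sigma_{ob}^\infty$. An ending defines the vectors
$$g(s)=\mathbf P_s(Y\in X),\qquad f(s)=\mathbf P_s(Y\in X\text{ and }\varphi).$$

Let $\Gamma$ be the finite set of pairs $\gamma=(a,\sigma)$, with $a\in\Sigma_{ob}$ and $\sigma$ a simple scheduler of $\mathcal S$. If $t$ has label $a$, let $M_\gamma(s,t)$ be the probability under $\sigma$ that $t$ is the first visible state after $s$. Otherwise let $M_\gamma(s,t)=0$. For $w\in\Gamma^*$, let $M_w$ be the product of the matrices of its letters.

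A *plan* is a word $w=(a_1,\sigma_1)\dots(a_k,\sigma_k)$ together with an ending. It describes the scheduler that uses $\sigma_i$ while waiting for the $i$-th visible letter, and then uses the ending. Its *event* is $E=\{Y\in a_1\dots a_kX\}$, and
$$\mathbf P_s(E)=(M_wg)(s),\qquad \mathbf P_s(E\cap\varphi)=(M_wf)(s).$$
The plan is reduced if $(a_1\dots a_k,X)$ is reduced.

Letters of $\Gamma$ and endings have descriptions of polynomial size. From these, $M_\gamma$, $f$ and $g$ are obtained in polynomial time by solving linear systems. Cramer's rule gives an integer $L\ge n$, of polynomial magnitude, such that all their nonzero entries are at least $e^{-L}$. We choose $L$ so that the same bound holds for nonzero probabilities of meeting no further visible state under a simple scheduler.

**Proposition 4.4.**

1. Let $E=\{Y\in xX\}$ with $X$ a target, and let $\lambda,\mu\in\mathbb R$. Some plan over $(x,X)$ maximizes $\lambda\mathbf P_s(E\cap\varphi)+\mu\mathbf P_s(E)$ among all schedulers, for every $s$.
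2. If $\mathrm{Conf}(\mathcal S)>\theta$, some reduced plan satisfies $(M_wf)(s_{init})>\theta\,(M_wg)(s_{init})$.

*Proof.* (1) We use induction on $|x|$. For empty $x$, the claim is Lemma 4.2. For $x=ax'$, give a run the optimal value for $(x',X)$ at its first visible state if that state has label $a$, and give it $0$ otherwise. Lemma 4.2, applied with an automaton recording the first visible state, provides the first letter of the plan.

(2) Take a scheduler with confidence above $\theta$, and let $p(Y)=\mathbf P(\varphi\mid Y)$. Then $p(Y)>\theta$ with positive probability. By (1) with $\lambda=1$ and $\mu=-\theta$, it suffices to find a reduced pair with $\mathbf P(\varphi\mid Y\in xX)>\theta$.

Suppose first that some word $y=xz$, with $z$ locked or empty, has positive probability and satisfies $p(y)>\theta$. Choose this factorization with $x$ shortest. Then $(x,\{z\})$ is reduced.

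Otherwise, note that there are only countably many such words. By martingale convergence, there is then an infinite word $y$ with no locked suffix such that $\mathbf P(\varphi\mid Y\in x\Sigma_{ob}^\infty)>\theta$ for all long prefixes $x$ of $y$.

Suppose that, at every large position $i$, the next $N+1$ letters of $y$ begin a locked word $z_i$. By Lemma 4.3, $z_{i+1}$ is $z_i$ without its first letter. So $y$ has a locked suffix, a contradiction. Hence $(x,\Sigma_{ob}^\infty)$ is reduced for infinitely many prefixes $x$. ∎

### 4.2 Using the widening

Let $\kappa=\varepsilon\,3^{-L(N+1)}/(6N)$.

**Proposition 4.5.** Consider a reduced plan with word $w$ and event $E$, where $|w|\ge2N$. For every state $s$, some scheduler of $\mathcal S^\varepsilon$ satisfies
$$\mathbf P_s(E)\le e^{-\kappa|w|}\,(M_wg)(s).$$

*Proof.* Let $p$ be the minimum of $\mathbf P_s(E)$ over the schedulers of $\mathcal S$. By Proposition 4.4, it is attained by a plan with the same event. Clearly $p\le(M_wg)(s)$.

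We first bound $p$ using $\sigma_0$. The plan is reduced, so on $E$ the state reached after $i\le|w|-N-1$ visible letters is almost surely not locked. By Lemma 4.3, such a state produces the next $N$ required letters with probability at most $1-e^{-LN}$. Taking $i=0,N,2N,\dots$ gives
$$p\le(1-e^{-LN})^{\lfloor(|w|-1)/N\rfloor}\le\exp\bigl(-e^{-LN}|w|/(2N)\bigr).$$
Let $\nu=\varepsilon e^{-L}/3$. Then $p^\nu\le e^{-\kappa|w|}$, so it suffices to achieve probability at most $p^{1+\nu}$ in $\mathcal S^\varepsilon$.

We use the following observation, as in [14]. Let $\mathbf P$ be the law of a scheduler of $\mathcal S$, and let $h$ be a function of the run with mean $1$ and values in $[1-\varepsilon/3,1+\varepsilon/3]$. Under $h\mathbf P$, the probability of moving to $t$ after a history $\pi$ is multiplied by
$$\mathbf E[h\mid\pi t]\,/\,\mathbf E[h\mid\pi]\in[1-\varepsilon,1+\varepsilon].$$
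Hence $h\mathbf P$ is the law of a scheduler of $\mathcal S^\varepsilon$.

Divide the minimizing plan into $|w|+1$ stages. Each of the first $|w|$ stages reveals the next visible state, if there is one. The last reveals whether the remaining observation is in $X$. Let $W_k$ be the conditional probability of $E$ after $k$ stages, so that $W_0=p$ and $W_{|w|+1}=\mathbf 1_E$.

When $W_k>0$, the ratio $R=W_{k+1}/W_k$ has conditional mean $1$. Also $R\le e^L$, because each outcome with $R>0$ has probability at least $e^{-L}$. We may thus reweight this stage by $h=1-\nu(R-1)$. By concavity, $R^\nu\le1+\nu(R-1)$, so
$$hR^{1+\nu}\le R\,\bigl(1-\nu^2(R-1)^2\bigr)\le R.$$
Once all stages are reweighted, $W_k^{1+\nu}$ is therefore a supermartingale. The new probability of $E$ is at most $p^{1+\nu}$. ∎

### 4.3 Rescaling products

For $w\in\Gamma^*$, let $[w]$ be the Boolean matrix of nonzero entries of $M_w$. Let $c_w(s,t)=-\ln M_w(s,t)$ be the *cost* of an entry. Finite costs lie in $[0,L|w|]$.

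For $r>0$, a word $w'$ is an *$r$-copy of $w$ with error $\xi$* if $[w']=[w]$ and
$$\bigl|\,|w'|-r|w|\,\bigr|\le\xi,\qquad |c_{w'}(s,t)-r\,c_w(s,t)|\le\xi\quad\text{for all finite entries}.$$

**Proposition 4.6.** For rational $0<\delta\le1$, one can compute in polynomial time an integer $C=2^{O(n^6)}(L/\delta)^{O(n^2)}$ with the following property. For every $r>0$, every word $w$ has an $r$-copy with error $\delta r|w|+C\max(1,r)$.

The proof is in Appendix A.

### 4.4 The procedure

Let $\delta=\kappa/600$, and take $C$ from Proposition 4.6. Choose an integer $\ell$, with polynomially many bits, such that
$$\delta\ell\ge C+L+2+\ln(2/\eta).$$
Then $\ell\ge2N$. We write $\ell_j=2^j\ell$.

The procedure guesses a plan backwards, one block per round, together with the state $q_j$ in which a distinguished run starts block $j$. That block has length of order $\ell_j$, but only a copy of length at most $2\ell$ is guessed. The number $a_j$ tracks the cost of the distinguished run, and $b_j(s)$ the cost of all runs from $s$ together. Both are divided by $2^j$.

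**Round 0.** Guess an ending, a word $v_0$ with $|v_0|\le\ell$, and a state $q_0$ with $(M_{v_0}g)(q_0)>0$. Compute
$$\rho=\frac{(M_{v_0}f)(q_0)}{(M_{v_0}g)(q_0)}$$
within $\eta$, and reject if the result is below $\theta-2\eta$. Store an integer vector $b_0$ within $1$ of $-\ln(M_{v_0}g)$, and let $a_0=b_0(q_0)$. Infinite values are stored exactly.

**Round $j\ge1$.** Guess a word $x_j$ with $|x_j|\le2\ell$ and a state $q_j$. Compute an integer matrix $\hat c$ within $1$ of $c_{x_j}$, and set
$$a_j=\hat c(q_j,q_{j-1})+\lfloor a_{j-1}/2\rfloor,\qquad b_j(s)=\min_t\bigl(\hat c(s,t)+\lfloor b_{j-1}(t)/2\rfloor\bigr).$$
Reject unless $a_j$ is finite and $a_j\le b_j(q_j)+17\delta\ell$.

**After a round.** The procedure may accept if $q_j=s_{init}$. It may start another round only if the current one is *full*. Round $0$ is full if $|v_0|=\ell$ and the plan formed by $v_0$ and the ending is reduced. A round $j\ge1$ is full if $|x_j|\ge\ell/2$.

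The next lemma relates the stored numbers to a plan of full size.

**Lemma 4.7.** Suppose that words $v_1,\dots,v_J$ satisfy $[v_j]=[x_j]$ and $|c_{v_j}-2^jc_{x_j}|\le3\delta\ell_j$ on finite entries. Define
$$\beta_j=-\ln(M_{v_j\dots v_0}\,g),\qquad \alpha_j=\beta_0(q_0)+\sum_{i=1}^jc_{v_i}(q_i,q_{i-1}),\qquad \Lambda_j=\alpha_j-\beta_j(q_j).$$
Then $\alpha_j$ is finite exactly when $a_j$ is, and in that case
$$\bigl|\Lambda_j-2^j(a_j-b_j(q_j))\bigr|\le16\delta\ell_j.$$

*Proof.* The supports agree, so the infinite entries agree. Let $\xi_j$ be the largest difference between finite entries of $\beta_j$ and $2^jb_j$. Then $\xi_0\le1$.

The number $\beta_j(s)$ is within $\ln n\le L$ of $\min_t(c_{v_j}(s,t)+\beta_{j-1}(t))$. Including the two roundings,
$$\xi_j\le\xi_{j-1}+3\delta\ell_j+2^{j+1}+L\le\xi_{j-1}+4\delta\ell_j.$$
Since the lengths double, $\xi_j\le8\delta\ell_j$. The same recurrence gives $|\alpha_j-2^ja_j|\le8\delta\ell_j$. ∎

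*Proof of Theorem 4.1.*

**Space.** Words are guessed letter by letter, and only a floating-point approximation of their product is kept. All entries are nonnegative, so zeros are exact and no cancellation occurs. Mantissas of $O(\log(n\ell/\eta))$ bits and exponents of $O(\log(L\ell))$ bits suffice. Being reduced depends only on the target and the last $N+1$ letters. Finite values of $a_j$ and $b_j$ remain $O(L\ell)$, and the index $j$ is not stored. The space is thus polynomial.

**Completeness.** Assume $\mathrm{Conf}(\mathcal S)>\theta$. Take the plan of Proposition 4.4(2), with word $w$ and event $E$. If $|w|\le\ell$, round $0$ accepts with $q_0=s_{init}$. Otherwise write $w=v_J\dots v_1v_0$, with $|v_j|=\ell_j$ for $j<J$ and $|v_J|\le\ell_J$.

Condition on $E$, and consider the state in which block $v_0$ starts. The posterior of $\varphi$ exceeds $\theta$ and is the average of the corresponding ratios $\rho$. States of conditional probability below $\eta/n$ contribute at most $\eta$. So some state $q_0$ has conditional probability at least $\eta/n$ and satisfies $\rho\ge\theta-\eta$.

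Let $G_j$ be the event that block $v_i$ starts in $q_i$ for all $i\le j$. By the pigeonhole principle, choose $q_1,\dots,q_J$ successively so that
$$\mathbf P(G_j\mid E)\ge\eta\,n^{-j-1}.$$
Necessarily $q_J=s_{init}$. The number $e^{-\Lambda_j}$ is the probability of $G_j$ given $E$ and given that $v_j$ starts in $q_j$. It is therefore at least $\mathbf P(G_j\mid E)$, and
$$\Lambda_j\le(j+1)L+\ln(1/\eta)\le\delta\ell_j.$$

For $j\ge1$, let $x_j$ be a $2^{-j}$-copy of $v_j$. Its error is at most $\delta\ell+C\le2\delta\ell$. Hence $|x_j|\le2\ell$, all rounds before the last are full, and Lemma 4.7 applies. It gives $a_j-b_j(q_j)\le17\delta\ell$, so the procedure accepts.

**Soundness.** Consider a computation that accepts after round $J$. Then $\rho\ge\theta-3\eta$.

For $j\ge1$, let $v_j$ be a $2^j$-copy of $x_j$. Its error is at most $2^j(2\delta\ell+C)\le3\delta\ell_j$. Lemma 4.7 gives $\Lambda_j\le33\delta\ell_j$. Since round $j-1$ is full, $|v_{j-1}|\ge\ell_j/8$. The plan with word $v_{j-1}\dots v_0$ is reduced and has length at least $2N$.

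Let $E$ be the event of the plan $v_J\dots v_0$. Define a scheduler of $\mathcal S^\varepsilon$ that follows this plan as long as each block $v_j$ ends in $q_{j-1}$. When a block $v_j$ first ends in another state, the scheduler switches to the one given by Proposition 4.5 for that state and the remaining plan.

Runs that never switch contribute $e^{-\alpha_J}$ to $\mathbf P(E)$ and $\rho\,e^{-\alpha_J}$ to $\mathbf P(E\cap\varphi)$. Runs that switch after $v_j$ contribute to $\mathbf P(E)$ at most
$$e^{-(\alpha_J-\alpha_j)}\;e^{-\kappa\ell_j/8}\;e^{-\beta_j(q_j)}=e^{-\alpha_J}\,e^{\Lambda_j-75\delta\ell_j}\le e^{-\alpha_J}(\eta/2)^j.$$
Summing over $j\ge1$ gives $\mathbf P(E)\le(1+\eta)e^{-\alpha_J}$. Therefore
$$\mathbf P(\varphi\mid E)\ge\frac{\rho}{1+\eta}\ge\theta-4\eta.\qquad∎$$

*Proof of Theorem 3.2.* Apply Theorem 4.1 with $\eta'=\eta/5$. By Savitch's theorem [17], acceptance is decidable in deterministic polynomial space. Test each multiple of $\eta'$ in $[0,1]$ as the threshold.

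If none is accepted, then $\mathrm{Conf}(\mathcal S)=0$ and we return $0$. Otherwise let $\theta$ be the largest accepted threshold. Then $\mathrm{Conf}(\mathcal S)\le\theta+\eta'$ and $\mathrm{Conf}(\mathcal S^\varepsilon)\ge\theta-4\eta'$. We return $\max(0,\theta-4\eta')$. ∎

## 5 Conclusion

For parity secrets and projections, bounds on the observer's posterior over all implementations of an IDTMC can be verified in polynomial space, up to any positive tolerance on the intervals and the threshold. Without the tolerance on the intervals, no approximation algorithm exists.

The result covers modal edges, but it concerns how confident the observer can become, not how often this happens. It does not compute the disclosure of [4] for modal IDTMCs. Whether that quantity admits a similar computation under widening is left open here, as is the best-case confidence over all implementations.

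## A Proof of Proposition 4.6

### A.1 Preliminaries

An entry of a product of $k$ matrices is a sum of at most $n^{k-1}$ terms. Hence
$$0\ \le\ \min_{s_1,\dots,s_{k-1}}\sum_{i=1}^kc_{u_i}(s_{i-1},s_i)\ -\ c_{u_1\dots u_k}(s_0,s_k)\ \le\ kL.\tag{1}$$

Write $\hat r=\max(1,r)$. Call $w$ *$(\delta,C)$-elastic* if, for each $r>0$, it has an $r$-copy with error $\delta r|w|+C\hat r$. We always take $C\ge L$.

Letters and the empty word are $(0,L)$-elastic, since they serve as their own copies. By (1), a product of $k$ words that are $(\delta,C)$-elastic is $(\delta,2kC)$-elastic.

In the monoid of $n\times n$ Boolean matrices, write $A\le B$ if $A=PBP'$ for some $P,P'$. The classes of this preorder are the *$\mathcal J$-classes*. A class is *regular* if it contains an idempotent. We use three known facts.

- **(F1)** A chain of regular $\mathcal J$-classes has at most $H=(n^2+n+2)/2$ elements [10, Theorem 2].
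- **(F2)** Every sequence of $K_0=(2\cdot2^{4n^2})^H$ Boolean matrices has two adjacent nonempty factors whose products are the same idempotent [10, Theorem 1].
- **(F3)** If $AB$ and $B$ are in the same class, then $B=PAB$ for some $P$. If $AB$ and $A$ are in the same class, then $A=ABP$ for some $P$. This holds in every finite monoid [12].

### A.2 Products within one class

Let $V=2^{3n^2}$ and $V'=V^2+(n+2)V$.

**Lemma A.1.** Let $w=w_1\dots w_K$, where the pieces $w_i$ are nonempty and $(\delta,C)$-elastic, with $\delta\le1$. Assume that all matrices $[w_i\dots w_j]$, for $i\le j$, lie in one $\mathcal J$-class. Then, for every integer $m\ge2$, the word $w$ is $(\delta+12nL/m,\ 12Lm^2V'C)$-elastic.

*Proof.* Fix $r>0$.

**Types.** For $0<i<K$, define the *type* of a state $q$ at cut $i$ by
$$\tau_i(q)=\bigl(\{p:[w_1\dots w_i](p,q)=1\},\ \{p:[w_{i+1}\dots w_K](q,p)=0\}\bigr).$$
Both sets can only grow along a path of finite cost. Such a path therefore changes type at most $2n$ times.

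Let $q,q'$ have the same type at cut $i$. By (F3), they have equal columns in $[w_i]$ and equal rows in $[w_{i+1}]$. Nonzero entries of $M_{w_i}$ lie in $[e^{-L|w_i|},1]$. So, for any word ending with $w_i$, replacing the final state $q$ by $q'$ preserves finiteness and changes the cost by at most $L|w_i|$. The symmetric statement holds for the initial state of a word beginning with $w_{i+1}$.

**Segments and groups.** Mark the cuts in one residue class modulo $m$. By averaging, choose the class so that
$$\sum_{i\text{ marked}}(|w_i|+|w_{i+1}|)\le2|w|/m.$$
If fewer than two cuts are marked, then $K\le2m$ and the product rule suffices.

Otherwise, call *segment* the word between two consecutive marked cuts. Segments are $(\delta,2mC)$-elastic, and so are the two parts of $w$ outside the marked cuts.

For a segment $u$, let $b(u)$ be $L$ times the total length of its first and last pieces. Then $b(u)\ge L$ and $\sum_ub(u)\le2L|w|/m$. Entries of $c_u$ with the same pair of types are either all infinite, or all finite and within $b(u)$ of each other.

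Gather consecutive segments greedily into *groups*, each of which is a single segment or has length at most $|w|/m$. Two adjacent groups have total length above $|w|/m$, so there are fewer than $2m$ groups. We replace the two outer parts and the single-segment groups by $r$-copies. It remains to treat a group $U$ with $|U|\le|w|/m$.

**Rebuilding a group.** Call a type $t$ *persistent* if some path of finite cost through $U$ has type $t$ at both ends. There are at most $n$ persistent types. Such a path has type $t$ at every cut of $U$. So in each segment $u$ of $U$, all costs between states of type $t$ are finite. Let $h_t(u)$ be one of them, and put
$$\mathbf v(u)=\bigl(|u|,\ b(u),\ (h_t(u))_{t\text{ persistent}}\bigr).$$
This vector has at most $n+2$ coordinates. We extend $\mathbf v$, $b$ and $h_t$ additively to sequences of segments.

Label each marked cut $i$ of $U$ by the function $\tau_i$ and the Boolean matrix of the prefix of $U$ up to that cut. There are at most $V$ labels. The group $U$ is then a walk in a graph whose vertices are labels and whose edges are segments.

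Cut this walk at the first visit to each label, and erase cycles within each portion. What remains is a *skeleton*: a walk with the same ends and at most $V^2$ edges, which visits every label of $U$. Each erased cycle has at most $V$ edges.

By Carathéodory's theorem for cones, $r$ times the total vector of the erased cycles equals $\sum_k\lambda_k\mathbf v(O_k)$, for at most $n+2$ erased cycles $O_k$ and reals $\lambda_k\ge0$.

Build $U'$ from the skeleton by replacing each of its segments by an $r$-copy. At a visit to the starting label of $O_k$, insert $\lfloor\lambda_k\rfloor$ unchanged turns of $O_k$. If $\lambda_k$ is not an integer, add one more turn, in which each segment is replaced by a $(\lambda_k-\lfloor\lambda_k\rfloor)$-copy.

Copies preserve Boolean matrices. Hence the labels show that $[U']=[U]$, and that types still grow along paths through $U'$.

The word $U'$ is a product of $r_i$-copies of segments $u_i$ with $\sum_ir_i\mathbf v(u_i)=r\,\mathbf v(U)$. All but at most $V'$ of these factors are unchanged segments, for which $r_i=1$ and the error is $0$. The errors of the factors thus sum to at most
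$$\xi=\delta r|U|+2mCV'\hat r.$$
In particular, $\bigl||U'|-r|U|\bigr|\le\xi$.

**Costs in a group.** Consider a finite entry $(p,q)$ of $c_U$.

Suppose first that $p$ and $q$ have the same type $t$. All paths between them, through $U$ or through $U'$, keep that type. Since $b(u)\ge L$, inequality (1) gives
$$|c_U(p,q)-h_t(U)|\le2b(U).$$
The number of factors of $U'$ is at most $rb(U)/L+V'$, so (1) also gives
$$|c_{U'}(p,q)-rh_t(U)|\le2rb(U)+\xi+LV'.$$
Therefore
$$|c_{U'}(p,q)-rc_U(p,q)|\le\delta r|U|+4rb(U)+3mCV'\hat r.\tag{2}$$

If the types differ, we use only the fact that both numbers lie in $[0,L(r|U|+\xi)]$. This gives
$$|c_{U'}(p,q)-rc_U(p,q)|\le2Lr|w|/m+2LmCV'\hat r.\tag{3}$$

**Assembly.** Let $w'$ be the product of the replacements of the groups and the outer parts. There are at most $3m$ of them. We have $[w']=[w]$, and the length of $w'$ satisfies the required bound.

Apply (1) to these factorizations of $w$ and $w'$. The same sequences of states have finite cost in both, and each sequence uses case (3) at most $2n$ times. The total error is thus at most
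$$\Bigl(\delta+\frac{8L}m+\frac{4nL}m\Bigr)r|w|+3m\,(3LmCV'+L)\,\hat r.$$
This is within the stated bound. ∎

### A.3 Induction

The *depth* of $w$ is the largest size of a chain of regular classes that all lie above or at the class of $[w]$. It is between $1$ and $H$, by (F1). A factor of $w$ has depth at most that of $w$.

Let $m=\lceil12nLH/\delta\rceil$. We show that words of depth at most $d$ are $(d\delta/H,C_d)$-elastic, where
$$C_0=L,\qquad C_d=384\,K_0Lm^2V'\,C_{d-1}.$$
For $d=0$ there is nothing to prove.

Let $w$ be nonempty of depth at most $d$, and suppose first that $[w]$ is idempotent, with class $J$. Repeatedly remove from $w$ the shortest nonempty prefix whose matrix is in $J$. This gives $w=w_1\dots w_Ku$, where $u$ is empty or $[u]\notin J$.

A factor of $w$ whose matrix is not in $J$ lies strictly above the regular class $J$. It therefore has depth at most $d-1$. Each $w_i$ is such a factor, or the empty word, followed by one letter. So $w_i$ is $((d-1)\delta/H,\,4C_{d-1})$-elastic.

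Each matrix $[w_i\dots w_j]$ lies between $[w]$ and $[w_i]$, hence in $J$. Lemma A.1, followed by the product with $u$, shows that $w$ is $(d\delta/H,\ 192Lm^2V'C_{d-1})$-elastic.

For a general word of depth at most $d$, take a factorization into as few factors as possible, each a letter or a nonempty word with idempotent matrix. There are fewer than $K_0$ factors, since otherwise (F2) would allow at least two of them to be merged. The product rule completes the induction.

Finally, $C_H=2^{O(n^6)}(L/\delta)^{O(n^2)}$, which proves Proposition 4.6. ∎

## B Proof of Theorem 3.3

Consider weighted automata with one initial state and nonnegative initial, transition and final weights. The value of a word $w$ is the sum, over its runs, of the product of their $|w|+2$ weights. Call such an automaton *light* if its initial weight is at most $\frac14$ and, in each state, the outgoing and final weights sum to at most $\frac12$.

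Given light automata $F$ and $G$, build a Markov chain $\mathcal C$ as follows.

- It enters $F$ or $G$ with their initial weights, and records the choice by an unobservable letter.
- It follows transitions with their weights as probabilities, and shows their letters. Each state stores the last letter as its label.
- With the final weight, it moves to a sink labeled $\#$.
- All remaining probability goes to a sink labeled $\bot$.

Both $\#$ and $\bot$ are visible. The secret is that $F$ was entered and $\#$ occurs.

Only the observations $w\#^\omega$ can have a positive posterior. Outside the sinks, each edge to $\bot$ has probability at least $\frac12$. In $\mathcal C^\varepsilon$ it can therefore compensate for any choice on the other edges. The best scheduler uses upper bounds in $F$ and lower bounds in $G$. Hence $\mathrm{Conf}(\mathcal C^\varepsilon)=r/(1+r)$, where
$$r=\sup_w\Bigl(\frac{1+\varepsilon}{1-\varepsilon}\Bigr)^{|w|+2}\frac{F(w)}{G(w)}.\tag{4}$$
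Here $0/0=0$, and the confidence is $1$ when $r=\infty$.

**Part 1.** We reduce from universality of nondeterministic finite automata over two letters, which is PSPACE-complete. Given such an automaton with one initial state and $k$ transitions, let $m=4(k+1)$. Obtain $G$ by giving weight $1/m$ to the initial state, the transitions and the accepting states. Let $F$ have one state, with all weights equal to $1/(3m)$.

If some word $w$ is rejected, then $G(w)=0<F(w)$, so $\mathrm{Conf}(\mathcal C)=1$. If all words are accepted, then $G(w)\ge m^{-|w|-2}=3^{|w|+2}F(w)$ for every $w$. In that case (4) gives $\mathrm{Conf}(\mathcal C^{1/2})\le\frac12$.

**Part 2.** Consider a Markov chain generating finite words, and let $p_s(w)$ be the probability of generating $w$ from state $s$. By [5, Lemma 4.4], given states $s,s'$ and a constant $c\ge1$, it is undecidable to distinguish
$$\sup_w p_s(w)/p_{s'}(w)\le c\qquad\text{from}\qquad\sup_w p_s(w)/p_{s'}(w)=\infty.$$

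Let $F$ be this chain started in $s$, with every weight divided by $8(1+\varepsilon)$ and the initial weight further divided by $c$. Let $G$ be the chain started in $s'$, with every weight divided by $8(1-\varepsilon)$. Both automata are light, and (4) becomes $r=\frac1c\sup_wp_s(w)/p_{s'}(w)$. Thus $\mathrm{Conf}(\mathcal C^\varepsilon)\le\frac12$ in the first case and $\mathrm{Conf}(\mathcal C^\varepsilon)=1$ in the second. ∎
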